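# Minimum discrepancy in hypergraphs of large uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrepancy of a two-coloring of the $l$-element subsets of an $n$-set is the largest imbalance between the colors inside a set of vertices. We ask how small it can be when $l$ grows with $n$. For $l\le n/3$ we show that the minimum is $2^{-l}\binom nl^{1/2}$, up to a factor $n^{O(\log n)}$. The largest value of this minimum over all $l\le n$ is $(\sqrt5/2)^n$, up to a factor of the same form. This is exponentially smaller than the bound $(2/\sqrt3)^{n+o(n)}$ given by hereditary discrepancy. The proof is nonconstructive and uses the reverse Minkowski theorem of Regev and Stephens-Davidowitz.

*Keywords*: Discrepancy; Uniform hypergraph; Lattice; The reverse Minkowski theorem

## 1. Introduction

In many coloring problems a random coloring is close to optimal. A classical example is the problem of two-coloring the edges of the complete $l$-uniform hypergraph on $n$ vertices so that the colors are nearly balanced inside every set of vertices. Erdős and Spencer [5] proved that for fixed $l$ the unavoidable imbalance has order $n^{(l+1)/2}$, which is the order attained by a random coloring. Bollobás and Scott [1] extended this to other edge densities. On the algorithmic side, Czygrinow [3] showed how to find, for a given coloring, a set whose imbalance is within $\eta n^l$ of the largest one. In all of these results $l$ is a constant.

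In this paper we let $l$ depend on $n$, and we ask which uniformity is the hardest to balance. We use the notation of [3]. Let $[n]=\{1,\dots,n\}$, and for a coloring $\chi:\binom{[n]}l\to\{-1,+1\}$ and a set $S\subset[n]$ put

$$d(S)=\Big|\sum_{e\subset S}\chi(e)\Big|,\qquad \operatorname{disc}(\chi)=\max_S d(S).$$

**Definition 1.** For $1\le l\le n$, let $D(n,l)$ be the minimum of $\operatorname{disc}(\chi)$ over all colorings of $\binom{[n]}l$.

For a random coloring, $d([n])$ already has order $\binom nl^{1/2}$, which can be as large as $2^{n/2-o(n)}$. The best earlier bound we know of that covers all $l$ comes from the work of Matoušek, Nikolov and Talwar [12]. They proved that the hereditary discrepancy of the system of sets $\{e:e\subset S\}$, on the family of all subsets $e$ of $[n]$, is $(2/\sqrt3)^{n+o(n)}$. Restricting to one layer gives

$$D(n,l)\le(2/\sqrt3)^{n+o(n)}. \tag{1}$$

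There are only $n+1$ layers, so their theorem also shows that the base in (1) cannot be lowered if we have to color the edges of an arbitrary uniform hypergraph. We show that complete hypergraphs can be colored much better. All logarithms are natural.

**Theorem 2.** *For all sufficiently large $n$ and all $1\le l\le n/3$,*

$$2^{-l}\binom nl^{1/2}\le D(n,l)\le n^{13\log n/\log(n/l)}\;2^{-l}\binom nl^{1/2}.$$

In particular, for fixed $0<\alpha\le1/3$,

$$\lim_{n\to\infty}D(n,\lfloor\alpha n\rfloor)^{1/n}=(4\alpha)^{-\alpha/2}(1-\alpha)^{-(1-\alpha)/2}.$$

This limit is largest at $\alpha=1/5$. Our second result shows that no other uniformity has a larger growth rate.

**Theorem 3.** *For all sufficiently large $n$,*

$$\frac1{\sqrt{n+1}}\Big(\frac{\sqrt5}2\Big)^n\le\max_{1\le l\le n}D(n,l)\le n^{8\log n}\Big(\frac{\sqrt5}2\Big)^n.$$

Thus the base $2/\sqrt3=1.154\ldots$ in (1) is replaced by the optimal $\sqrt5/2=1.118\ldots$. We do not determine the growth rate of the individual numbers $D(n,l)$ for $l>n/3$. For fixed $l$, the estimate of [5] is more precise than Theorem 2.

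The lower bounds follow at once from Parseval's identity, so the content of both theorems is in the upper bounds. These require a coloring whose low-degree components are exponentially smaller than those of a random coloring. We obtain it by Fourier inversion, an approach developed for designs by Kuperberg, Lovett and Peled [10] and used in discrepancy theory by Hoberg and Rothvoss [9]. The general theorem of [10] needs a divisibility condition, and it needs the number of variables to exceed the sixth power of the number of constraints. We have to work without divisibility, and with only $n^{10}$ times as many variables as constraints. The main new step is the lattice point count in Section 3. The argument does not give an efficient algorithm.

## 2. Preliminaries

In this section we collect the results that we use. Throughout, $n$ is larger than a suitable absolute constant. Since $D(n,n)=1$, we assume $l<n$ and put

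$$\Omega=\binom{[n]}l,\qquad N=|\Omega|,\qquad k=\min\{l,n-l\}.$$

The Euclidean norm is denoted by $\|\cdot\|$.

For $0\le j\le k$, let $\mathcal H_j$ be the space of real functions $\varphi$ on $j$-sets such that $\sum_{J\supset I}\varphi(J)=0$ for every $(j-1)$-set $I$. Its dimension is

$$m_j=\binom nj-\binom n{j-1}\ge\frac1n\binom nj .$$

For $s\ge j$, define a function on $s$-sets by $\varphi^{(s)}(S)=\sum_{J\subset S}\varphi(J)$. The following facts are classical. See [4] for (a) and (b), and [6,7] for (c). The decomposition in (b) was applied to discrepancy in [2].

**Lemma 4.**

(a) *If $\varphi\in\mathcal H_j$, then $\|\varphi^{(s)}\|^2=\binom{n-2j}{s-j}\|\varphi\|^2$.*

(b) *The spaces $E_j=\{\varphi^{(l)}:\varphi\in\mathcal H_j\}$, $0\le j\le k$, form an orthogonal decomposition of $\mathbb R^\Omega$ into pairwise non-isomorphic, absolutely irreducible representations of the symmetric group $\mathfrak S_n$. The space $V_j=E_0+\dots+E_j$ has dimension $\binom nj$ and is spanned by the indicators of the families $\{e:J\subset e\}$ with $|J|=j$.*

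(c) *The lattice $L_j$ of integer vectors in $\mathcal H_j$ is generated by the coefficient vectors of the polynomials $\prod_{i=1}^j(x_{a_i}-x_{a_i'})$, where the $2j$ indices are distinct.*

Let $\Pi_j$ be the orthogonal projection onto $E_j$, and define positive numbers $\sigma_j$ and $b_j$ by

$$\sigma_j^2=\binom{n-2j}{l-j}=\binom{n-2j}{k-j},\qquad b_j^2=\sigma_j^2\,n^{-j/(n-2j+1)}.$$

Lattices and sublattices need not have full rank. The determinant and the dual $R^*$ of a lattice $R$ are taken within its span, and the zero lattice has determinant $1$. A sublattice is *primitive* if it contains all the lattice points in its span. We use three standard properties.

1. Sublattices $R,R'$ of a lattice satisfy $\det(R\cap R')\det(R+R')\le\det R\,\det R'$ (see [8]).
2. If $M$ is a primitive sublattice of $R^*$, then $R_0=R\cap M^\perp$ has rank $\operatorname{rank}R-\operatorname{rank}M$, and $\det M=\det R_0/\det R$.
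3. The lattice of integer vectors in the kernel of an integer matrix has determinant at most the product of the lengths of any maximal independent set of rows.

The reverse Minkowski theorem [14] states that if every sublattice of a lattice $M$ of rank $r\ge1$ has determinant at least $1$, then

$$\sum_{y\in M}\exp\big(-100\pi(\log r+2)^2\|y\|^2\big)\le\frac32 .$$

We need the following immediate consequence.

**Lemma 5.** *Suppose that $M$ has rank at most $2^n$ and that every sublattice of $M$ has determinant at least $1$. Then for every $X\ge0$, at most $2\exp(400n^2X)$ vectors $y\in M$ satisfy $\|y\|^2\le X$.*

Finally, we use the Prékopa–Leindler inequality. If nonnegative integrable functions on a Euclidean space satisfy $G(\frac{x+y}2)^2\ge G_1(x)G_2(y)$ for all $x,y$, then $(\int G)^2\ge\int G_1\int G_2$.

## 3. The counting problem

In this section and the next, we fix $0\le t\le k$ such that

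$$N\ge n^{10}q,\qquad\text{where } q=\binom nt. \tag{2}$$

Put $V=V_t$ and $K=[-\frac12,\frac12]^\Omega$, and let $Q=n^2\sum_{j\le t}b_j^{-1}\Pi_j$. For $z\in\mathbb Z^\Omega$ define

$$\mu(z)=\min\{\|f-z\|^2+\|Qf\|^2:\ f\in V,\ f-z\in K\},$$

with $\mu(z)=\infty$ if there is no such $f$. Our aim is the following estimate.

**Lemma 6.** *Every nonzero $z\in\mathbb Z^\Omega$ has $\mu(z)>n^2$. For $X\ge n^2$, at most $\exp(4X)$ vectors $z\in\mathbb Z^\Omega$ have $\mu(z)\le X$.*

Let $u$ be the largest $j\le k$ with $\binom nj\le n^3q$. Then $t\le u<k$, and

$$N\ge n^7\binom nj\ \text{ for } j\le u,\qquad m_j\ge n^2q\ \text{ for } u<j\le k. \tag{3}$$

The proof of Lemma 6 has two parts. First we show that the integer points of $V_u$ are very sparse. Then we show that the vectors $z$ in question lie in few cosets of $V_u$.

**Fact 7.** *Let $j\le u$, $r=k-j$ and $\nu=n-2j$. Then $j\log n/\nu\le r/7$ and $b_j\ge n^2$.*

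**Proof.** By (3),

$$n^7\le N\Big/\binom nj\le\Big(\frac{n-j}{j+1}\Big)^r\le\min\Big\{n^r,\ \exp\Big(\frac{r\nu}{j+1}\Big)\Big\}.$$

This gives the first assertion, and also $r\ge7$. Since $\nu\ge2r$, we have $\sigma_j^2=\binom\nu r\ge2^r$. Hence $n^{j/(\nu+1)}\le\exp(r/7)\le\sigma_j^{1/2}$, and so $b_j^2\ge\sigma_j^{3/2}$.

It remains to check that $\sigma_j^2\ge n^6$. If $r\ge9\log n$, this follows from $\sigma_j^2\ge2^r$. Otherwise $j\le9\nu/7$, so $\nu\ge n/4$ and $\sigma_j^2\ge\binom\nu7\ge n^6$. $\square$

Let $B=\sum_{j\le u}b_j^{-1}\Pi_j$. The next proof uses the canonical sublattice argument of Stuhler and Grayson (see [8]).

**Fact 8.** *Every sublattice of $M=B(V_u\cap\mathbb Z^\Omega)$ has determinant at least $1$.*

**Proof.** We first show that

$$\det\Pi_j(V_j\cap\mathbb Z^\Omega)\ge b_j^{m_j}. \tag{4}$$

Write $z\in V_j\cap\mathbb Z^\Omega$ as $\sum_{i\le j}\varphi_i^{(l)}$ with $\varphi_i\in\mathcal H_i$. Let $p$ be one of the generators in Lemma 4(c), and choose a set $C$ of $l-j$ vertices avoiding its $j$ pairs. Consider the integer $\sum_Tp(T)z(T\cup C)$, where $T$ runs over the transversals of the pairs. When we expand $z$, the terms $\varphi_i(J)$ for which $J$ misses a pair cancel. What remains is $\langle p,\varphi_j\rangle$. Thus $\varphi_j\in L_j^*$.

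By property 3,

$$(\det L_j)^2\le n^{\binom n{j-1}}=n^{m_jj/(n-2j+1)}.$$

The map $\varphi\mapsto\varphi^{(l)}$ multiplies lengths by $\sigma_j$, and (4) follows.

Now choose a sublattice $M'\subset M$ of least determinant and, subject to this, of largest rank. It exists because determinants of sublattices are lengths of nonzero vectors in the exterior powers of $M$. Clearly $M'$ is primitive. For $\tau\in\mathfrak S_n$, property 1 gives $\det(M'+\tau M')\le\det M'$, so $\tau M'$ has the same span as $M'$. By Lemma 4(b), this span is $\bigoplus_{j\in\mathcal I}E_j$ for some set $\mathcal I$. The spaces $E_j$ are rational, and therefore

$$\det M'=\prod_{j\in\mathcal I}\det\Pi_j(M'\cap V_j).$$

Each lattice on the right is a full-rank sublattice of $b_j^{-1}\Pi_j(V_j\cap\mathbb Z^\Omega)$. By (4), every factor is at least $1$. $\square$

We turn to the second part. Put

$$\Gamma=V+\mathbb Z^\Omega,\qquad\Lambda=V^\perp\cap\mathbb Z^\Omega,$$

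so that $\langle\rho,g\rangle\in\mathbb Z$ for $\rho\in\Lambda$ and $g\in\Gamma$. For $F\subset\Omega$, let $\Lambda_F$ consist of the vectors of $\Lambda$ supported on $F$. Let $\mathbf 1_e$ be the unit vector at $e$. The next fact finds a small set of coordinates which determines every element of $\Gamma$ modulo $1$, through well-behaved relations.

**Fact 9.** *There are a set $F\subset\Omega$ with $|F|\le(n+2)q$, a lattice $R\subset\Lambda_F$, and integer vectors $x_e$ $(e\in\Omega)$ supported on $F$, such that*

(i) *$\mathbf 1_e-x_e\in\Lambda$ for every $e$;*

(ii) *every $x_e$ is at distance at most $1$ from the span of $R$;*

(iii) *every sublattice of $3R^*$ has determinant at least $1$.*

**Proof.** Define

$$\Phi(F)=\min_{R'\subset\Lambda_F}2^{|F|-\operatorname{rank}R'}\det R',$$

where the minimum is over sublattices. Then $\Phi(\emptyset)=1$. The lattice $\Lambda_F$ is the integer kernel of a $0$–$1$ matrix with $q$ rows and $|F|$ columns. Taking $R'=\Lambda_F$ and using property 3, we get

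$$\Phi(F)\le(2\sqrt N)^q\le2^{(n+2)q/2}.$$

Choose $F$ to maximize $2^{-|F|/2}\Phi(F)$. Then $|F|\le(n+2)q$, and

$$\Phi(F\cup\{e\})\le\sqrt2\,\Phi(F)\quad\text{for every } e\notin F. \tag{5}$$

Choose $R\subset\Lambda_F$ to minimize $3^{-\operatorname{rank}R}\det R$. By property 2, a primitive sublattice of $R^*$ of rank $r$ has determinant at least $3^{-r}$. This proves (iii).

For $e\in F$ take $x_e=\mathbf 1_e$. Let $e\notin F$, and let $R'$ attain $\Phi(F\cup\{e\})$. If $R'$ were supported on $F$, we would have $\Phi(F\cup\{e\})\ge2\Phi(F)$, contrary to (5). Hence $R'=R_e\oplus\mathbb Z\rho$, where $R_e=R'\cap\Lambda_F$ and the coordinate $\rho_e$ is a positive integer. We have

$$\Phi(F\cup\{e\})=\big(2^{|F|-\operatorname{rank}R_e}\det R_e\big)\cdot\operatorname{dist}(\rho,\operatorname{span}R_e).$$

The first factor is at least $\Phi(F)$ and the second is at least $\rho_e\ge1$. By (5), the first is therefore at most $\sqrt2\,\Phi(F)$ and the second is at most $\sqrt2$. It follows that $\rho_e=1$, and that $x_e=\mathbf 1_e-\rho$ is within distance $1$ of the span of $R_e$.

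It remains to show that this span lies in the span of $R$. Suppose instead that $r=\operatorname{rank}R_e-\operatorname{rank}(R\cap R_e)\ge1$. Our bound on the first factor, together with the definition of $\Phi(F)$, gives

$$\det R_e/\det(R\cap R_e)\le\sqrt2\cdot2^r<3^r.$$

By property 1, $\det(R+R_e)<3^r\det R$. Since $R+R_e$ has rank $\operatorname{rank}R+r$, this contradicts the choice of $R$. $\square$

We now examine vectors of $\Gamma$ on random translates of $F$. A related use of symmetry appears in bounds on the weight distribution of transitive codes [13]. Let

$$\Gamma(X)=\{g\in\Gamma\cap K:\|g\|^2\le X\}.$$

**Fact 10.** *We have $\Gamma(n^2)\subset V_u$. For $X\ge n^2$, the set $\Gamma(X)$ meets at most $\exp(3.5X)$ cosets of $V_u$.*

**Proof.** Take $F$, $R$ and $x_e$ from Fact 9, and let $P$ be the orthogonal projection onto the span of $R$. Define a linear map $T$ and a seminorm on $\mathbb R^\Omega$ by

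$$(Ty)_e=\langle x_e,y\rangle,\qquad |y|_*=\max_e|\langle x_e-Px_e,y\rangle|.$$

Each of $Ty$, $Py$ and $|y|_*$ depends only on the restriction $y_F$. Both $\|Py\|$ and $|y|_*$ are at most $\|y_F\|$. For $g\in\Gamma$ we have $Tg-g\in\mathbb Z^\Omega$ and $Pg\in R^*$. The image $W$ of $T$ has dimension at most $|F|$.

*Step 1: random translates.* Choose $\tau_1,\dots,\tau_{n+2}\in\mathfrak S_n$ independently and uniformly. We claim that with probability at least $3/4$,

$$\bigcap_i\tau_i^{-1}W\subset V_u. \tag{6}$$

Let $W'$ be the projection of $W$ onto $V_u^\perp$. By Schur's lemma, the average over $\tau$ of the orthogonal projection onto $\tau W'$ acts as a scalar on each $E_j$. The scalar is $0$ for $j\le u$. For $j>u$, taking traces and using (3) shows that it is at most $|F|/m_j\le1/2$.

The dimension of the intersection of two subspaces is at most the trace of the product of their projections. Hence $\mathbb E\dim(U\cap\tau W')\le\frac12\dim U$ for every subspace $U$. So $\bigcap_i\tau_i^{-1}W'$ has expected dimension at most $N2^{-n-2}\le1/4$, which proves the claim.

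Put $Y=n^{-7}X$. For a fixed $g\in\Gamma(X)$, condition (2) gives

$$\mathbb E\sum_i\|(\tau_ig)_F\|^2=(n+2)\frac{|F|}N\|g\|^2\le(n+2)^2n^{-10}X\le Y/4.$$

Say that the sequence $(\tau_i)$ *suits* $g$ if (6) holds and $\|(\tau_ig)_F\|^2\le Y$ for every $i$. By Markov's inequality, this has probability at least $1/2$.

*Step 2: close vectors.* Fix a sequence satisfying (6). Call $g,g'\in\Gamma$ *close* if

$$P\tau_i(g-g')=0\quad\text{and}\quad|\tau_i(g-g')|_*\le1/20\quad\text{for every } i.$$

In that case each vector $\tau_i^{-1}T\tau_i(g-g')$ is congruent to $g-g'$ modulo $\mathbb Z^\Omega$ and has all its coordinates in $[-\frac1{20},\frac1{20}]$. These $n+2$ vectors must therefore be equal. By (6), their common value $h$ satisfies

$$h\in V_u,\qquad\|h\|_\infty\le1/20,\qquad g-g'-h\in\mathbb Z^\Omega. \tag{7}$$

Let $X=n^2$, and choose a sequence that suits a given $g\in\Gamma(X)$. Here $Y=n^{-5}$, while nonzero vectors of $R^*$ have length at least $1/3$. So $g$ is close to $0$. As $g\in K$, (7) forces $g=h\in V_u$. This proves the first assertion.

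*Step 3: covering.* We claim that the ball $\|y\|^2\le Y$ in $\mathbb R^F$ can be divided into at most $2\exp(12800nY)$ parts of $|\cdot|_*$-diameter at most $1/20$. This is the usual volume proof of the dual Sudakov inequality [11].

The symmetric set $C=\{y:|y|_*\le2\sqrt n\}$ has standard Gaussian measure at least $1-2N\exp(-2n)\ge1/2$. Suppose that points $y_1,y_2,\dots$ of the ball have pairwise $|\cdot|_*$-distances greater than $1/40$. Then the sets $160\sqrt n\,y_i+C$ are disjoint, and each has measure at least $\frac12\exp(-12800nY)$. A maximal family of such points gives the required division.

*Step 4: counting.* Take representatives in $\Gamma(X)$ of any finite number of distinct cosets of $V_u$. Some sequence $(\tau_i)$ suits at least half of them. For these representatives, each $P\tau_ig$ takes at most $2\exp(3600n^2Y)$ values, by Fact 9(iii) and Lemma 5. Using Step 3, we can therefore split them into at most

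$$\big(4\exp(3600n^2Y+12800nY)\big)^{n+2}\le\exp(X/100)$$

classes, so that any two members of a class are close.

Fix a member $g'$ of a class. For another member $g$, the integer vector $g-g'-h$ in (7) determines the coset of $g$. Its coordinates lie in $\{-1,0,1\}$. The value $1$ at $e$ requires $g'_e\le-0.45$, and the value $-1$ requires $g'_e\ge0.45$. Since $\|g'\|^2\le X$, the class has at most $2^{X/0.45^2}\le\exp(3.43X)$ members. Thus there are at most $2\exp(3.44X)\le\exp(3.5X)$ representatives. $\square$

**Proof of Lemma 6.** Let $X\ge n^2$, suppose that $\mu(z)\le X$, and let $f$ attain $\mu(z)$. Then $g=f-z\in\Gamma(X)$ and $z\in-g+V_u$. By Fact 10, such vectors $z$ lie in at most $\exp(3.5X)$ cosets of $V_u$.

Suppose that two of them, $z=f-g$ and $z'=f'-g'$, lie in the same coset. On $V$ we have $B=n^{-2}Q$, and by Fact 7 the operator norm of $B$ is at most $n^{-2}$. Hence

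$$\|B(z-z')\|\le n^{-2}\big(\|Q(f-f')\|+\|g-g'\|\big)\le4n^{-2}\sqrt X. \tag{8}$$

By Fact 8 and Lemma 5, one coset contains at most $2\exp(6400X/n^2)\le\exp(X/2)$ of our vectors. This proves the second assertion.

If $X=n^2$, then $z\in V_u$ by Fact 10, and (8) with $z'=0$ gives $\|Bz\|\le4/n<1$. By Fact 8, $z=0$. $\square$

## 4. The random coloring

In this section we construct a distribution on colorings under which the components of degree at most $t$ are very small. We give each coloring a Gaussian weight which penalizes these components. The total weight is an oscillating integral over $V$, and Lemma 6 will show that its positive central part dominates.

For $a\in\mathbb R^\Omega$ put

$$v(a)=\sum_{j\le t}\frac{n^4}{b_j^2}\|\Pi_ja\|^2+\sum_{j>t}\|\Pi_ja\|^2. \tag{9}$$

**Lemma 11.** *Assume (2). There is a probability distribution on colorings $\chi$ such that $\mathbb E\exp\langle a,\chi\rangle\le2\exp(10v(a))$ for every $a\in\mathbb R^\Omega$.*

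We first introduce a majorant for the cosine. Let $\psi$ be the even, continuously differentiable function on $[-\frac12,\frac12]$ with $\psi(x)=-\log\cos\pi x$ for $|x|\le\frac14$ and $\psi''(x)=\pi^2$ for $|x|>\frac14$. Let $w=\exp(-\psi)$ on $[-\frac12,\frac12]$ and $w=0$ elsewhere.

Since $(-\log\cos\pi x)''\ge\pi^2$, the function $\psi(x)-\pi^2x^2/2$ is convex, and $w(x)\ge\cos\pi x$ for $|x|\le\frac12$. Also

$$\psi(\tfrac12)=\tfrac12\log2+\tfrac\pi4+\tfrac{\pi^2}{32}<\tfrac12\log20.$$

Thus for real $\theta$ and $|x|\le\frac12$,

$$|\cosh(\theta+i\pi x)|^2=\cos^2\pi x+\sinh^2\theta\le w(x)^2(1+20\sinh^2\theta)\le w(x)^2\exp(20\theta^2). \tag{10}$$

For $z\in\mathbb Z^\Omega$ and $f\in V$ let

$$G_z(f)=\exp\Big(-\frac{\pi^2}2\|Qf\|^2\Big)\prod_{e\in\Omega}w(f_e-z_e),\qquad I=\int_VG_0>0.$$

**Fact 12.** *Let $C\subset V\cap(z+K)$ be a closed convex set on which $\|f-z\|^2+\|Qf\|^2\ge X$. Then $\int_CG_z\le\exp(-\pi^2X/2)\,I$.*

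**Proof.** As $\psi$ is even and $\psi(x)-\pi^2x^2/2$ is convex,

$$\psi\Big(\frac{x-x'}2\Big)\le\frac{\psi(x)+\psi(x')}2-\frac{\pi^2}2\Big(\frac{x+x'}2\Big)^2.$$

For $f,f'\in C$, apply this to the coordinates of $f-z$ and $f'-z$, and apply the parallelogram law to $Qf$ and $Qf'$. Since $(f+f')/2\in C$, we obtain

$$G_0\Big(\frac{f-f'}2\Big)\ge\exp(\pi^2X/2)\sqrt{G_z(f)G_z(f')}.$$

Now apply the Prékopa–Leindler inequality to the restriction of $G_z$ to $C$ and to its reflection in the origin. $\square$

**Proof of Lemma 11.** By Fact 12 and Lemma 6, and because $\pi^2/2>4.9$,

$$\sum_{z\ne0}\int_VG_z\le I\sum_{X=n^2}^\infty\exp\big(4(X+1)-\pi^2X/2\big)\le I/10. \tag{11}$$

By symmetry, all diagonal entries of the orthogonal projection onto $V$ equal $q/N$. So if $f\in V$ and $|f_e|\ge1/4$, then $\|f\|^2\ge n^{10}/16$. Applying Fact 12 to each of the $2N$ convex sets $\{f\in V\cap K:\pm f_e\ge1/4\}$ gives

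$$\int_{\{f\in V:\ \|f\|_\infty\ge1/4\}}G_0\le I/10. \tag{12}$$

Let $A=n^{-2}\sum_{j\le t}b_j\Pi_j$, which is inverse to $Q$ on $V$. Choose $\chi$ with probability proportional to $\exp(-\|A\chi\|^2/2)$. Then $\mathbb E\exp\langle a,\chi\rangle=Z(a)/Z(0)$, where

$$Z(a)=2^{-N}\sum_\chi\exp\big(\langle a,\chi\rangle-\|A\chi\|^2/2\big).$$

Write $a=a'+Ac$, with $a'=\sum_{j>t}\Pi_ja$ and $c=Qa\in V$. Then $v(a)=\|a'\|^2+\|c\|^2$, and the exponent in $Z(a)$ equals

$$\langle a',\chi\rangle+\|c\|^2/2-\|A\chi-c\|^2/2.$$

Express $\exp(-\|A\chi-c\|^2/2)$ as the Fourier transform of a Gaussian on $V$, in the variable $\pi Qf$, and sum over $\chi$. With a constant $\kappa>0$ independent of $a$, this gives

$$Z(a)=\kappa\exp\Big(\frac{\|c\|^2}2\Big)\int_V\exp\Big(-\frac{\pi^2}2\|Qf\|^2-i\pi\langle Qf,c\rangle\Big)\prod_e\cosh(a'_e+i\pi f_e)\,df.$$

The cubes $z+K$ cover $V$. By (10) and (11),

$$Z(a)\le\kappa\exp(10v(a))\sum_z\int_VG_z\le1.1\,\kappa I\exp(10v(a)).$$

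For $a=0$, the integrand is nonnegative on $V\cap K$ and equals $G_0$ where $\|f\|_\infty\le1/4$. On any other cube $z+K$ its absolute value is at most $G_z$. So (11) and (12) give $Z(0)\ge0.8\,\kappa I$, and the lemma follows. $\square$

## 5. Discrepancy

In this section we prove Theorems 2 and 3. For $S\subset[n]$, let $a_S\in\mathbb R^\Omega$ be the indicator of $\{e:e\subset S\}$, so that $d(S)=|\langle a_S,\chi\rangle|$. Only sets with $|S|\ge l$ matter. We first estimate the quantities

$$\eta_j(s)=\|\Pi_ja_S\|^2/\sigma_j^2,$$

which by symmetry depend only on $j$ and $s=|S|$.

Let $H(x)=-x\log x-(1-x)\log(1-x)$, and recall that

$$\frac{\exp(nH(i/n))}{n+1}\le\binom ni\le\exp(nH(i/n)). \tag{13}$$

**Fact 13.** *If $0\le\beta\le\alpha\le1/3$ and $-1<\xi\le1$, then*

$$H(\beta)+2(\alpha-\beta)\log(1+\xi)-\beta\xi^2/3\le H(\alpha).$$

**Proof.** The right side minus the left side is concave in $\alpha$ and nonnegative at $\alpha=\beta$. So we may assume $\alpha=1/3$. Put $x=(1+\xi)^2$. If $x\le2$, the inequality follows from $H'\ge\log2$ on $(0,1/3]$.

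Suppose that $2\le x\le4$, and let $y=\exp(-\xi^2/3)/x$. Since $H(\beta)+\beta\log y\le\log(1+y)$, the left side is at most $\log(x^{1/3}(1+y))$. As $H(1/3)=\log(3\cdot2^{-2/3})$, it is enough to prove that

$$x+\exp(-\xi^2/3)\le3(x/2)^{2/3}. \tag{14}$$

We have $\exp(-\xi^2/3)\le1-\xi^2/4$ and $\xi^2\ge(x-2)/2$. Hence the left side of (14) is at most $(7x+10)/8$. This linear function is at most $3(x/2)^{2/3}$ at $x=2$ and at $x=4$, and by concavity also between them. $\square$

**Fact 14.** *For $0\le j\le k$ and $l\le s\le n$,*

$$\eta_j(s)\le(n+1)\,4^{-j}\binom nj. \tag{15}$$

*If $l\le n/3$, then also*

$$\eta_j(s)\le(n+1)^2\,4^{-l}N. \tag{16}$$

**Proof.** For $\varphi\in\mathcal H_j$ we have $\langle a_S,\varphi^{(l)}\rangle=\binom{s-j}{l-j}\varphi^{(s)}(S)$. Square this, sum over an orthonormal basis of $\mathcal H_j$, and average over all $s$-sets $S$. With $\nu=n-2j$, Lemma 4(a) gives

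$$\eta_j(s)=m_j\left(\binom{s-j}{l-j}\Big/\binom\nu{l-j}\right)^2\binom\nu{s-j}\Big/\binom ns.$$

This vanishes if $s>n-j$. Otherwise write $s-j=(1+\xi)\nu/2$ with $|\xi|\le1$, taking $\xi=0$ if $\nu=0$. The ratio in parentheses is at most $((1+\xi)/2)^{l-j}$.

To bound the other ratio, put

$$\Delta(\xi)=\log2-H\Big(\frac{1+\xi}2\Big)=\sum_{i\ge1}\frac{\xi^{2i}}{2i(2i-1)}.$$

We have $s=(1+\xi\nu/n)n/2$. The series shows that $\Delta(\xi\nu/n)\le(\nu/n)^2\Delta(\xi)$ and $\Delta(\xi)\ge\xi^2/2$. By (13),

$$\binom\nu{s-j}\Big/\binom ns\le(n+1)4^{-j}\exp\big(n\Delta(\xi\nu/n)-\nu\Delta(\xi)\big)\le(n+1)4^{-j}\exp(-j\nu\xi^2/n).$$

Therefore

$$\eta_j(s)\le(n+1)\,4^{-l}\binom nj(1+\xi)^{2(l-j)}\exp(-j\nu\xi^2/n).$$

Since $1+\xi\le2$, this implies (15). If $j=l$, it also implies (16). If $j<l\le n/3$, then $\xi>-1$ and $\nu/n\ge1/3$, and (16) follows from (13) and Fact 13 with $\beta=j/n$ and $\alpha=l/n$. $\square$

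Now let $t\le k$ be the largest nonnegative integer satisfying (2). If there is none, put $t=-1$. In that case $v(a)=\|a\|^2$, and the conclusion of Lemma 11 holds for the uniform distribution. By (9),

$$v(a_S)=\sum_{j=0}^k\lambda_j\eta_j(|S|),\qquad\text{where }\ \lambda_j=\begin{cases}n^{4+j/(n-2j+1)}&\text{if } j\le t,\\ \sigma_j^2&\text{if } j>t.\end{cases} \tag{17}$$

The definition of $\sigma_j$ and the choice of $t$ give

$$\lambda_j\le n^{k-j}\quad\text{and}\quad N\Big/\binom nj<n^{10}\qquad\text{for } t<j\le k. \tag{18}$$

Put $v^*=\max_Sv(a_S)$. Lemma 11, applied to multiples of $a_S$, and Markov's inequality give $\Pr(d(S)\ge x)\le4\exp(-x^2/(40v^*))$ for $x>0$. A union bound over the $2^n$ sets $S$ yields

$$D(n,l)\le\sqrt{40(n+2)\,v^*}. \tag{19}$$

**Proof of Theorem 2.** For the lower bound, encode $S$ by the vector $\varepsilon\in\{-1,1\}^n$ with $\varepsilon_i=1$ exactly when $i\in S$. For any coloring $\chi$,

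$$\sum_{e\subset S}\chi(e)=\sum_{e\in\Omega}\chi(e)\prod_{i\in e}\frac{1+\varepsilon_i}2.$$

The coefficient of $\prod_{i\in e}\varepsilon_i$ in this polynomial is $2^{-l}\chi(e)$. By Parseval's identity, the average of $d(S)^2$ is at least $4^{-l}N$. Hence, for every $1\le l\le n$,

$$D(n,l)\ge2^{-l}\binom nl^{1/2}. \tag{20}$$

Now let $l\le n/3$, so that $k=l$. For $j\le t$ we have $\lambda_j\le n^5$. For $1\le i\le l$,

$$\binom ni\Big/\binom n{i-1}\ge\frac nl-1\ge\sqrt{n/l}.$$

So (18) gives $l-j\le20\log n/\log(n/l)$ for $j>t$. Thus $\lambda_j\le n^{20\log n/\log(n/l)}$ for all $j$. By (16) and (17),

$$v^*\le(n+1)^3\,n^{20\log n/\log(n/l)}\,4^{-l}N.$$

Since $\log n/\log(n/l)\ge1$, the upper bound follows from (19). $\square$

**Proof of Theorem 3.** We have $\sum_{l=0}^n4^{-l}\binom nl=(5/4)^n$, and the largest term occurs at $l=\lfloor(n+1)/5\rfloor$. So the lower bound follows from (20). For the upper bound, fix $l<n$. We estimate the terms of (17) in two ranges of $j$.

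First let $j<n/4$. If $j\le t$, then $\lambda_j\le n^5$. Suppose that $j>t$. The numbers $\binom ni$ at least double at each step up to $i=\lfloor n/3\rfloor$, so (18) gives

$$\min\{k,\lfloor n/3\rfloor\}-j\le15\log n.$$

Since $j<n/4$ and $n$ is large, the minimum must be $k$. Hence $\lambda_j\le n^{15\log n}$. In both cases, (15) gives

$$\lambda_j\eta_j(s)\le(n+1)\,n^{15\log n}(5/4)^n. \tag{21}$$

Next let $j\ge n/4$, and put $r=k-j$ and $\nu=n-2j$. If $j\le t$, then Fact 7 gives $j\log n/\nu\le r/7\le\nu$, and so $j\log n/\nu\le\sqrt{n\log n}$. If $j>t$, then

$$n^{10}>N\Big/\binom nj=\prod_{i=1}^r\frac{n-k+i}{k-r+i}\ge\Big(1+\frac rk\Big)^r\ge2^{r^2/k},$$

and so $r=O(\sqrt{n\log n})$. In both cases $\lambda_j\le\exp(o(n))$, uniformly in $j$ and $l$. On the other hand, Hoeffding's inequality for the binomial distribution with parameter $1/5$ gives

$$4^{-j}\binom nj\le(5/4)^n\exp(-n/200).$$

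By (15), the estimate (21) holds in this range as well.

Summing over $j$, we get $v^*\le(n+1)^2n^{15\log n}(5/4)^n$. By (19),

$$D(n,l)\le n^{8\log n}(\sqrt5/2)^n.\qquad\square$$
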